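# Can Model-Free RL Be Minimax Optimal Without Subtraction? Tight Lower Bounds for Monotone Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Cai, Chen, Wei and Chi showed that synchronous Q-learning with constant or rescaled linear learning rates needs about $H^4/\varepsilon^2$ samples per state-action pair, where $H=\frac1{1-\gamma}$. The minimax rate is $H^3/\varepsilon^2$, and they attribute the gap to over-estimation. We prove that no order-preserving remedy for over-estimation closes this gap.

We allow every state to apply a common nondecreasing function, otherwise arbitrary, to its rewards and to all values it has received from sampled successors. This covers target networks, averaging, pessimistic penalties, robust losses and Maxmin ensembles. Every such rule needs $\widetilde\Omega(H^4/\varepsilon^2)$ samples per pair on some MDP with two actions and polynomially many states. Plain Q-learning is therefore optimal in this class, whereas a single final subtraction restores the minimax rate. For estimating the optimal average reward under bias span $B$, we show that the monotone complexity is $\widetilde\Theta(B^2/\varepsilon^3)$, although $\widetilde O(B/\varepsilon^2)$ is achievable without the restriction.

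**Keywords:** Q-learning, monotone algorithms, variance reduction, sample complexity, lower bound, over-estimation

## 1 Introduction

The sample complexity of Q-learning with a generative model is well understood. Consider a $\gamma$-discounted Markov decision process (MDP) with at least two actions. Li et al. (2024) proved that $\widetilde O(H^4/\varepsilon^2)$ synchronous iterations give entrywise accuracy $\varepsilon\le1$. They also proved that this is tight for two standard families of learning rates. The rate exceeds the minimax rate by a factor of $H$, because the maximum of noisy estimates is biased upward.

Their lower bound concerns one update rule, and many other rules aim to reduce this bias. One can average past tables, freeze the target, penalize the estimates, or take a minimum over an ensemble. These devices all preserve order: a higher observed target never lowers an estimate. The model-free methods known to be minimax optimal behave differently. For example, variance reduction subtracts the backup of a reference table. This raises two questions:

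> *Can an order-preserving algorithm improve on the sample complexity of Q-learning?*
>
> *Or is subtraction necessary for minimax optimality?*

| setting | paper | algorithms | samples per pair |
|---|---|---|---|
| discounted | Li et al. (2024) | Q-learning, two families of learning rates | $\widetilde\Theta(H^4/\varepsilon^2)$ |
| discounted | Wainwright (2019b) | variance-reduced Q-learning | $\widetilde O(H^3/\varepsilon^2)$ |
| discounted | **this work** | **every monotone rule** | $\widetilde\Omega(H^4/\varepsilon^2)$ |
| average reward | Jiao et al. (2026) | Q-learning, $B$ unknown | $\widetilde O(B^3/\varepsilon^3)$ |
| average reward | Zurek and Chen (2026) | plug-in | $\widetilde O(B/\varepsilon^2)$ |
| average reward | **this work** | **best monotone rule** | $\widetilde\Theta(B^2/\varepsilon^3)$ |

*Table 1: Samples needed to estimate the optimal values, or the optimal average reward, to small accuracy $\varepsilon$. Tildes hide logarithmic factors.*

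### 1.1 Main contributions

- Every monotone rule (Definition 1) needs $\widetilde\Omega(|\mathcal S||\mathcal A|H^4/\varepsilon^2)$ samples in total; see Theorem 1. We assume no linearity, continuity or memory bound. With fewer samples, the rule reverses the order of two states whose values differ by at least $12\varepsilon$.
- Monotonicity cannot be dropped even at the last step. The difference of two monotone tables attains the minimax rate; see Proposition 1.
- For average-reward MDPs, monotonicity changes the exponent of $\varepsilon$. Theorems 2 and 3 give matching bounds of order $|\mathcal S||\mathcal A|B^2/\varepsilon^3$, up to logarithmic factors.

An arbitrary monotone rule has no error recursion to analyze. We instead show that a worse MDP with duplicated actions produces estimates at least as high as those of a better MDP.

### 1.2 Related works

**Lower bounds for Q-learning.** Over-estimation was studied by Thrun and Schwartz (1993) and van Hasselt (2010). The closest result to ours is Theorem 3 of Li et al. (2024), from which we take the idea of duplicating an action. It is a mean-square bound for constant and rescaled linear learning rates, and it is the bound presented in the monograph of Chen et al. (2026a). Salgia and Chi (2024) and Peng (2026) give related bounds for federated and asynchronous Q-learning. All of these concern specified updates.

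**Minimax-optimal methods.** The plug-in method attains the minimax rate (Azar et al., 2013; Zurek and Chen, 2026). Model-free methods attain it through variance reduction (Sidford et al., 2018; Wainwright, 2019b; Chen et al., 2026c) or through differences of accumulated values (Kozuno et al., 2022). Wainwright (2019a) uses order preservation to prove upper bounds. The "monotonicity technique" of Sidford et al. is a different notion: it refers to iterates that increase over time.

**Others.** Goyal and Grand-Clément (2023) prove lower bounds for linear-span methods with exact Bellman operators. Bravo and Contreras (2024) do so for general noisy nonexpansive maps. Chen et al. (2026b) obtain $\varepsilon^{-2}$ rates for average-reward Q-learning under an additional reachability assumption. Our question parallels the study of negation in arithmetic circuits, and Proposition 1 adapts the observation that one subtraction suffices there (Valiant, 1980).

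## 2 Background and algorithms

**Sampling model.** An MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, known rewards $r(s,a)\in[0,1]$, and an unknown kernel $P$. Its optimal discounted value function and Q-function are $V^\star$ and $Q^\star$. Iteration $t$ draws an independent successor $s_t(s,a)\sim P_{s,a}$ for every pair, so $T$ iterations use $|\mathcal S||\mathcal A|T$ samples. Q-learning computes

$$
Q_t(s,a)=(1-\eta_t)Q_{t-1}(s,a)+\eta_t\big\{r(s,a)+\gamma V_{t-1}(s_t(s,a))\big\},\qquad V_t(s)=\max_aQ_t(s,a). \tag{1}
$$

**Monotone rules.** In (1), each state publishes a number and reads the numbers published by its sampled successors. We keep only this structure. Throughout, inequalities between vectors hold coordinatewise.

**Definition 1.** A *local rule* of width $D$ and length $T$ is a sequence of maps $\Phi_0,\dots,\Phi_T$. It generates tables $m_t:\mathcal S\to\mathbb R^D$ by

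$$
m_t(s)=\Phi_t\Big(r(s,\cdot),\ \big\{m_{k-1}(s_k(s,a))\big\}_{a\in\mathcal A,\,1\le k\le t}\Big). \tag{2}
$$

Its output $\widehat V(s)$ is the first coordinate of $m_T(s)$. The rule is *monotone* if every $\Phi_t$ is nondecreasing in every argument.

The maps are the same at all states. They may treat actions asymmetrically and may depend on $\gamma,\varepsilon,T,|\mathcal S|$ and $|\mathcal A|$. For a method that estimates $Q^\star$, we take $\widehat V=\max_a\widehat Q$, whose error is no larger.

Started from a constant table, the following methods are monotone rules:

- Q-learning with any learning rates $\eta_t\in[0,1]$, including versions with mini-batches, target networks, anchoring or iterate averaging.
- Versions with count-based bonuses or penalties, clipping, or running maxima.
- Versions that replace sample means by quantiles, trimmed means or medians of means.
- Updates $Q\leftarrow Q+\psi(\text{target}-Q)$ with $\psi$ nondecreasing and 1-Lipschitz, such as Huber and expectile updates.
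- Versions with log-sum-exp backups, and ensembles such as Maxmin Q-learning (Lan et al., 2020).

Variance-reduced, speedy and double Q-learning are not monotone.

## 3 Main results: sample complexity of monotone algorithms

### 3.1 A lower bound for every monotone rule

Below, $c_0>0$ is a sufficiently small universal constant, and $c_1,c_2$ are sufficiently large ones.

**Theorem 1.** *Let $|\mathcal A|\ge2$, $0<\varepsilon\le H/100$, $0<\delta\le1/2$ and $\iota=\log(|\mathcal A|DH^2/\varepsilon)$. Suppose that*

$$
H\ge\frac{c_1\iota}{\log|\mathcal A|}\qquad\text{and}\qquad T\le\frac{c_0H^4\log^2|\mathcal A|}{\varepsilon^2\,\iota}. \tag{3}
$$

*Let $\mathcal F$ be a finite family of monotone rules of width $D$ and length $T$, and let $|\mathcal S|\ge e^{c_2\iota}\log(|\mathcal F|/\delta)$. Then there is an MDP on which the following holds with probability at least $1-\delta$. For every rule in $\mathcal F$, there are states $s^+,s^-$ with*

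$$
V^\star(s^+)\ge V^\star(s^-)+12\varepsilon\qquad\text{but}\qquad m_t(s^+)\le m_t(s^-)\quad\text{for all }t\le T. \tag{4}
$$

*In particular, every rule in $\mathcal F$ has $\|\widehat V-V^\star\|_\infty\ge6\varepsilon$.*

*Remark 1.* The first condition in (3) is mild. When it fails, the second bound is $O(H^3\log|\mathcal A|/\varepsilon^2)$, which is already of minimax order.

*Remark 2.* The hard MDP is drawn from a distribution that does not depend on the maps $\Phi_t$. The theorem therefore also covers rules with a random seed shared by all states.

**Optimality of Q-learning.** Let $\varepsilon\le1$ and $\gamma\ge1/2$. Theorem 2 of Li et al. (2024) states that, with suitable learning rates, (1) achieves $\|Q_T-Q^\star\|_\infty\le\varepsilon$ with probability $1-\delta$ once

$$
T\ge C H^4\varepsilon^{-2}(\log^4T)\log(|\mathcal S||\mathcal A|T/\delta).
$$

Hence Q-learning is minimax optimal among monotone rules of polynomial width on large state spaces, up to logarithmic factors.

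**Tuning and policy learning.** Since Theorem 1 holds for a whole family at once, choosing hyperparameters from the data does not help. Since (4) is a reversal of order, it also forces wrong decisions.

**Corollary 1.** *Assume the conditions of Theorem 1.*

*(a) There is an MDP on which, with probability at least $1-\delta$, the iteration (1) with $Q_0\equiv0$ has $\|Q_T-Q^\star\|_\infty\ge5\varepsilon$ simultaneously for all $(\eta_1,\dots,\eta_T)\in[0,1]^T$.*

*(b) Suppose a monotone rule also outputs a policy $\widehat\pi$, where $\widehat\pi(1\mid s)$ is a fixed function of the arguments of $\Phi_T$ in (2). Suppose this function is nondecreasing in the values received through action 1 and nonincreasing in those received through other actions, as for a greedy policy. Then there is an MDP on which $\|V^\star-V^{\widehat\pi}\|_\infty\ge3\varepsilon$ with probability at least $1-\delta$.*

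### 3.2 One subtraction suffices

**Proposition 1.** *For every local rule of width $D$ with Lipschitz maps, there is a monotone rule of width $D+1$ and the same length whose tables $(p_t,w_t)\in\mathbb R^D\times\mathbb R$ satisfy $m_t=p_t-w_t\mathbf 1$.*

Variance-reduced Q-learning is a local rule of width 2: it publishes a current value and a reference value. It is built from affine maps and maxima, so it is Lipschitz. It achieves accuracy $\varepsilon<1$ with high probability using $\widetilde O(H^3/\varepsilon^2)$ samples per pair (Wainwright, 2019b). Thus the difference of two monotone tables attains the minimax rate, although no single monotone table does.

## 4 Key analysis ideas

The four-state instance of Li et al. (2024) cannot prove Theorem 1. On that instance, a state can publish its reward, average what it receives to estimate its self-loop probability $p$, and output $r/(1-\gamma\widehat p)$. This plug-in estimate is a monotone rule. We need an instance whose noise cannot be separated from the signal in this way.

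### 4.1 Sparse and dense MDPs

Let $Z$ be an integer random variable with $\mathbb P(Z=z)\propto e^{-|z|/\sigma}$. It has mean zero, and

$$
\mathsf{Var}(Z)=\frac1{2\sinh^2(1/(2\sigma))}\le2\sigma^2.
$$

A *move* is a map $f$ from $\mathbb Z$ to states. An action that plays $f$ leads to $f(Z)$. We compare two MDPs with $N$ actions, whose rewards depend only on the state.

- The **sparse MDP** has state space $\mathcal X$, a fallback state $o\in\mathcal X$, and one move $g_x$ at each $x$. A uniformly random action $a_x\in\{4,\dots,N\}$ plays $g_x$. All other actions lead to $o$.
- The **dense MDP** has state space $\mathcal X'$ and a list of three moves at each state, with repetitions allowed. Actions 1, 2 and 3 play the listed moves. Every other action is assigned a uniformly random entry of the list.

All assignments are independent and are made before learning starts. They do not affect the optimal values.

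**Definition 2.** An *imitation scheme* is a sequence of relations $\succeq_0,\dots,\succeq_J$ between $\mathcal X'$ and $\mathcal X$ with two properties.

1. For all $s,x,j$, we have $s\succeq_0x$ and $s\succeq_jo$.
2. If $j\ge1$ and $s\succeq_jx$, then $r(s)\ge r(x)$, and some move $f$ of $s$ satisfies

$$
f(z)\succeq_{j-1}g_x(z)\quad\text{and}\quad f(z+1)\succeq_jg_x(z)\qquad\text{for all }z\in\mathbb Z. \tag{5}
$$

One can read $s\succeq_jx$ as "$s$ looks as good as $x$ for $j$ blocks of iterations". By (5), the successors of $s$ keep up for $j-1$ blocks, and one unit of lucky noise carries them through block $j$.

**Lemma 1.** *Fix an imitation scheme and a monotone rule of width $D$ and length $T$. Let*

$$
G=D(T+1)|\mathcal X||\mathcal X'|,\qquad N\ge(4G)^8,\qquad n=\big\lceil\tfrac12\sigma^2\log N\big\rceil .
$$

*With probability at least $1/2$ over the assignments and samples, $m_t(s)\ge m_t(x)$ whenever $s\succeq_jx$, $t<jn$ and $t\le T$.*

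The reason is that one of the $N$ actions receives the required luck. A monotone rule must then respond at least as strongly as it would if that action were the only good one. The proof is in Appendix A.

### 4.2 From many actions to two

Let $N=|\mathcal A|^d$, and identify the $N$ actions with words of length $d$ over $\mathcal A$. The *tree expansion* replaces each state $s$ by the states $(s,w)$, where $w$ is a word of length less than $d$. Each of them has reward $r(s)$.

If $|w|<d-1$, action $a$ leads from $(s,w)$ to $(s,wa)$. If $|w|=d-1$, it leads to $(s',\emptyset)$ with $s'\sim P_{s,wa}$. We identify $s$ with its root $(s,\emptyset)$. Thus one original step becomes $d$ steps with the same reward.

**Lemma 2.** *Lemma 1 holds at the roots for every monotone rule run on the two tree expansions.*

*Proof.* Transitions inside a tree are deterministic. Hence the root's table at time $t$ is a fixed composition of the maps $\Phi_k$. Its inputs are $r(s)$ and the root tables received through the $N$ last-level actions up to iteration $t$. This composition is monotone and is the same for every tree. It is therefore a monotone rule with $N$ actions, width $D$ and length $T$. ∎

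### 4.3 Proof outline for Theorem 1

**Construction of a hard instance.** Set

$$
d=\Big\lceil\frac{100\,\iota}{\log|\mathcal A|}\Big\rceil,\quad \ell=\Big\lfloor\frac H{4d}\Big\rfloor,\quad L=2\ell,\quad R=\frac{H\ell}{100\varepsilon},\quad \sigma=\frac R{4\sqrt\ell},\quad M=\Big\lceil\frac{RH}\varepsilon\Big\rceil. \tag{6}
$$

The sparse MDP is a random walk that is won or lost after $L$ steps. Its states are:

- a winning state $\top$ with reward 1;
- a losing state $\bot=o$ with reward 0;
- states $\langle h,y\rangle$ with reward 0, for integers $1\le h\le L$ and $y\in[-M,M]$.

The moves of $\top$ and $\bot$ stay in place. The move of $\langle h,y\rangle$ is $z\mapsto\langle h-1,y+z\rangle$. Here $\langle0,y\rangle$ means $\top$ if $y\ge0$, and $\bot$ otherwise. For $h\ge1$, a level $y$ above the window $[-M,M]$ means $\top$, and a level below it means $\bot$.

The dense MDP has states $\top'$, $\bot'$ and $\langle h,y\rangle'$. They are defined in the same way, with the window $[-M-L,M-L]$. Each state has a single move, so all its actions are identical.

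Appendix B shows that

$$
\langle h,y\rangle'\succeq_j\langle h,\bar y\rangle\qquad\text{whenever }\bar y\le y+h-j. \tag{7}
$$

In words, each layer of duplicated actions inflates the apparent level by one, and each block of $n$ iterations removes at most one unit of inflation. For $T<\ell n$, the state $\langle L,y\rangle'$ therefore looks as good as $\langle L,y+\ell\rangle$. For a suitable $y$, their true values differ by at least $12\varepsilon$.

## 5 Extension: sample complexity in average-reward MDPs

Let $\mathfrak M_B$ be the class of weakly communicating MDPs whose optimality equation

$$
\rho^\star+\varphi(s)=\max_a\{r(s,a)+P_{s,a}\varphi\} \tag{8}
$$

has a solution with $\mathrm{sp}(\varphi):=\max\varphi-\min\varphi\le B$. The output $\widehat V(s)$ of a rule now estimates the optimal average reward $\rho^\star$.

**Theorem 2.** *Let $|\mathcal A|\ge2$, $B\ge1$, $0<\varepsilon\le1/24$ and $\iota=\log(|\mathcal A|DB/\varepsilon)$. Suppose that*

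$$
|\mathcal S|\ge e^{c_2\iota},\qquad B\ge\frac{c_1\iota}{\log|\mathcal A|},\qquad T\le\frac{c_0B^2\log^2|\mathcal A|}{\varepsilon^3\,\iota}.
$$

*For every monotone rule of width $D$ and length $T$, there is an MDP in $\mathfrak M_B$ on which $\max_s|\widehat V(s)-\rho^\star|>\varepsilon$ with probability at least $1/4$.*

The bound is attained by undiscounted phased value iteration, in the style of Kearns and Singh (1999):

$$
V_0=0,\qquad V_k(s)=\max_a\{r(s,a)+\widehat P^{(k)}_{s,a}V_{k-1}\},\qquad \widehat V=V_K/K. \tag{9}
$$

Here $\widehat P^{(k)}_{s,a}$ averages over $n_0$ fresh samples. This is a monotone rule of width 1.

**Theorem 3.** *Let $B\ge1$ and $\varepsilon,\delta\in(0,1)$. Set $K=\lceil2B/\varepsilon\rceil$, $\lambda=\log(2|\mathcal S||\mathcal A|K/\delta)$ and $n_0=\lceil44K^2\lambda/B\rceil$. On every MDP in $\mathfrak M_B$, the rule (9) has $\max_s|\widehat V(s)-\rho^\star|\le\varepsilon$ with probability at least $1-\delta$. It uses $Kn_0=O(B^2\lambda/\varepsilon^3)$ samples per pair.*

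The average-reward Q-learning algorithm of Jiao et al. (2026) is a monotone rule. By Theorem 2, no choice of its learning-rate and discount schedules removes the factor $\varepsilon^{-3}$. Theorem 3 improves their $B^3$ to $B^2$, but it assumes that $B$ is known and they do not.

## 6 Concluding remarks

The extra horizon factor of Q-learning is shared by all monotone local rules. In the average-reward setting, these rules lose a factor of $B/\varepsilon$ relative to the plug-in method.

The results have two limits. First, the hard instances have polynomially many states, with a large exponent that we have not optimized. We make no claim for a fixed small state space. Second, the rule must be monotone and identical across states. This excludes state-dependent initialization, entrywise adaptive learning rates and double Q-learning. We do not know whether the bound extends to all linear methods with signed coefficients that evaluate each sampled Bellman operator only once.

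## Appendix A: The comparison lemma (Lemma 1)

**A change of measure.** Let $\mathbf Z=(Z_1,\dots,Z_t)$ consist of independent copies of $Z$. Obtain $\widetilde{\mathbf Z}$ by subtracting 1 from $b$ fixed coordinates. For every independent random variable $\mathsf a$ and every set $E$, we claim that

$$
\mathbb P\{(\mathsf a,\widetilde{\mathbf Z})\in E\}\ge\mathbb P\{(\mathsf a,\mathbf Z)\in E\}^2\,e^{-b/\sigma^2}. \tag{10}
$$

The likelihood ratio of $Z$ with respect to $Z-1$ takes only the values $e^{\pm1/\sigma}$, and it has mean one under the law of $Z-1$. Its second moment is therefore $2\cosh(1/\sigma)-1\le e^{1/\sigma^2}$. Multiplying over the shifted coordinates and applying Cauchy–Schwarz gives (10).

**Step 1: a deterministic envelope.** Put $\theta=1/(4G)$. We define vectors $u_t(x)\in\mathbb R^D$ for $x\in\mathcal X$ by recursion on $t$.

For an action $a$ and $\mathbf z\in\mathbb Z^t$, let $F_t(x,a,\mathbf z)$ be the value of $\Phi_t$ on the following input. The reward is $r(x)$. At each iteration $k\le t$, action $a$ receives $u_{k-1}(g_x(z_k))$, and every other action receives $u_{k-1}(o)$.

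Let $\mathsf a$ be uniform on $\{4,\dots,N\}$ and independent of $\mathbf Z$. For each coordinate $i$, define

$$
u_{t,i}(x)=\max\big\{v:\ \mathbb P\{F_{t,i}(x,\mathsf a,\mathbf Z)\ge v\}\ge\theta\big\}.
$$

Since $F_{t,i}$ takes finitely many values, the maximum exists, and

$$
\mathbb P\{F_{t,i}(x,\mathsf a,\mathbf Z)>u_{t,i}(x)\}<\theta\le\mathbb P\{F_{t,i}(x,\mathsf a,\mathbf Z)\ge u_{t,i}(x)\}. \tag{11}
$$

The envelope depends on neither the realized assignments nor the samples.

**Step 2: the sparse MDP stays below the envelope.** Let $\mathbf Z^x$ be the noise sequence of action $a_x$ at $x$. By (11) and a union bound, with probability at least $1-G\theta=3/4$,

$$
F_t(x,a_x,\mathbf Z^x)\le u_t(x)\qquad\text{for all }x\text{ and }t\le T.
$$

On this event, induction on $t$ and monotonicity give $m_t(x)\le F_t(x,a_x,\mathbf Z^x)\le u_t(x)$.

**Step 3: lucky actions exist.** Fix a pair $(s,x)$, and let $j$ be the largest index with $s\succeq_jx$. Suppose $j\ge1$, and fix a move $f$ as in (5). Let $Z^a_k$ be the noise of action $a$ at $s$ in iteration $k$. Define

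$$
\widetilde Z^a_k=Z_k^a-\mathbb 1\{k>(j-1)n\}.
$$

Fix a coordinate $i$ and a time $t\le T$ with $t<jn$. Call an action $a\ge4$ *lucky* if it plays $f$ and $F_{t,i}(x,a,\widetilde{\mathbf Z}^a)\ge u_{t,i}(x)$. These events are independent across actions.

At most $n-1\le\frac12\sigma^2\log N$ of the first $t$ coordinates are shifted. By (10) and (11), the expected number of lucky actions is at least

$$
\frac{N-3}3\,\theta^2N^{-1/2}\ge\frac{\theta^2\sqrt N}4\ge4G^2 .
$$

Thus no action is lucky with probability at most $e^{-4G^2}\le1/(4G)$. There are at most $G$ tuples $(s,x,t,i)$. With probability at least $3/4$, each of them has a lucky action.

**Step 4: the dense MDP stays above the envelope.** Work on the event of Step 3. We prove by induction on $t$ that $m_t(s)\ge u_t(x)$ whenever $s\succeq_jx$ and $t<jn$.

It suffices to consider the largest such $j$. Fix a coordinate $i$ and a lucky action $a$ for $(s,x,t,i)$. At each iteration $k\le t$, we have the following.

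- If $k\le(j-1)n$, action $a$ leads to $f(\widetilde Z_k^a)\succeq_{j-1}g_x(\widetilde Z_k^a)$, and $k-1<(j-1)n$.
- If $k>(j-1)n$, action $a$ leads to $f(\widetilde Z_k^a+1)\succeq_jg_x(\widetilde Z_k^a)$, and $k-1<jn$.
- Every other action leads to some $s'\succeq_jo$, and $k-1<jn$.

By the induction hypothesis, action $a$ receives at least $u_{k-1}(g_x(\widetilde Z_k^a))$, and every other action receives at least $u_{k-1}(o)$. Also $r(s)\ge r(x)$. Monotonicity now gives

$$
m_{t,i}(s)\ge F_{t,i}(x,a,\widetilde{\mathbf Z}^a)\ge u_{t,i}(x).
$$

This argument includes the case $t=0$, in which no values have been received.

With probability at least $1/2$, the events of Steps 2 and 3 both hold. Then $m_t(s)\ge u_t(x)\ge m_t(x)$. ∎

## Appendix B: Lower bound for discounted MDPs (Theorem 1)

**Step 1: the imitation scheme.** For $1\le j\le\ell$, declare $s\succeq_jx$ in three cases:

- $s=\top'$;
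- $x=\bot$;
- $s=\langle h,y\rangle'$ and $x=\langle h,\bar y\rangle$ are walk states with $\bar y\le y+h-j$.

We first check that (7) also holds when a symbol denotes a winning or losing state. If $h=0$, then $\bar y\le y$, so $x=\bot$ or $s=\top'$. If $h\ge1$, then $\bar y\le y+L$. Thus $\bar y>M$ forces $s=\top'$, and $y<-M-L$ forces $x=\bot$. This proves (7).

Property 1 of Definition 2 is immediate. So is property 2 when $s=\top'$ or $x=\bot$. In the remaining case, both rewards are zero, and

$$
\bar y+z\le(y+z)+(h-1)-(j-1)=(y+z+1)+(h-1)-j.
$$

Together with (7), this gives both parts of (5).

**Step 2: the gap in true values.** Taking $c_1\ge404$ ensures $\ell\ge1$, and hence $\ell\ge H/(8d)$. Also $R\ge\ell$ and $M\ge100R$, because $\varepsilon\le H/100$.

Let $S_h=Z_1+\dots+Z_h$. Since $\mathsf{Var}(S_L)\le2L\sigma^2=R^2/4$, Chebyshev's inequality gives $\mathbb P\{|S_L|\le R\}\ge3/4$. At most $3R/\ell$ blocks of $\ell$ consecutive integers cover the integers in $[-R,R]$. Hence there is an integer $y$ with $|y|,|y+\ell|\le2R$ and

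$$
\mathbb P\{-y-\ell\le S_L<-y\}\ge\frac\ell{4R}=\frac{25\varepsilon}H. \tag{12}
$$

Set $s^+=\langle L,y+\ell\rangle$ and $s^-=\langle L,y\rangle'$. Both walks stay in their windows if $\max_h|S_h|\le M/2$. By Kolmogorov's inequality, this fails with probability $q\le R^2/M^2\le\varepsilon^2/H^2$.

In the sparse MDP, consider the policy that always plays $a_x$. In the dense MDP, all policies have the same value. After tree expansion, we obtain

$$
V^\star(s^+)\ge\gamma^{dL}H\big(\mathbb P\{y+\ell+S_L\ge0\}-q\big),\qquad V^\star(s^-)\le\gamma^{dL}H\,\mathbb P\{y+S_L\ge0\}+Hq.
$$

Moreover, $\gamma^{dL}\ge1-dL/H\ge1/2$. By (12), the gap is at least $12.5\varepsilon-2\varepsilon^2/H\ge12\varepsilon$.

**Step 3: applying the comparison lemma.** From (3) and (6),

$$
|\mathcal X|=|\mathcal X'|=L(2M+1)+2\le e^{3\iota},\qquad 4D(T+1)\le e^{2\iota}.
$$

Hence $(4G)^8\le e^{64\iota}\le N=|\mathcal A|^d\le e^{101\iota}$. Next,

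$$
\ell n\ge\tfrac12\ell\sigma^2d\log|\mathcal A|=\frac{H^2\ell^2d\log|\mathcal A|}{320000\,\varepsilon^2}\ge\frac{H^4\log|\mathcal A|}{64\cdot320000\,d\,\varepsilon^2}>T,
$$

where the last step uses $d\le101\iota/\log|\mathcal A|$ and a small enough $c_0$. By (7), $s^-\succeq_\ell s^+$. Lemma 2 therefore gives (4) with probability at least $1/2$, for each fixed rule.

**Step 4: putting everything together.** Take the disjoint union of $\lceil\log_2(|\mathcal F|/\delta)\rceil$ independent copies of the expanded pair. Each copy has at most $2e^{104\iota}$ states. Pad the union with absorbing states to reach $|\mathcal S|$.

A local rule runs independently on different copies. Each rule thus avoids (4) in all copies with probability at most $\delta/|\mathcal F|$. A union bound over $\mathcal F$ proves the claim for random assignments. Averaging then yields a fixed assignment for which it holds. ∎

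## Appendix C: Proofs of Corollary 1 and Proposition 1

**Corollary 1(a).** All iterates and targets in (1) lie in $[0,H]$, and each update is nonexpansive in $\ell_\infty$. Two runs on the same samples therefore satisfy

$$
\|Q_T^\eta-Q_T^{\eta'}\|_\infty\le H\sum_t|\eta_t-\eta_t'|.
$$

Let $\mathcal F$ correspond to a grid in $[0,1]^T$ of mesh at most $\varepsilon/(HT)$. Then $\log|\mathcal F|\le e^{O(\iota)}$, which is absorbed into $c_2$. Theorem 1 gives error at least $6\varepsilon$ on the grid, and hence at least $5\varepsilon$ everywhere. ∎

**Corollary 1(b).** Add two zero-reward states $e_1,e_2$ to each copy. At $e_1$, action 1 leads to $s^+$ and all other actions lead to $s^-$. At $e_2$, the two destinations are exchanged.

In a copy satisfying (4), the assumption on $\widehat\pi$ gives $\widehat\pi(1\mid e_2)\ge\widehat\pi(1\mid e_1)$. At one of these two states, the policy therefore moves to $s^-$ with probability at least $1/2$. Its loss there is at least $6\gamma\varepsilon\ge3\varepsilon$. ∎

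**Proposition 1.** Suppose each output coordinate of each $\Phi_t$ is $C$-Lipschitz in each input coordinate. Let $w_t(s)$ be $CD$ times the sum of all scalar inputs of the new rule. These are the rewards and all received coordinates of $p$ and $w$. Define

$$
p_t(s)=\Phi_t\Big(r(s,\cdot),\big\{(p_{k-1}-w_{k-1}\mathbf 1)(s_k(s,a))\big\}_{a,\,k\le t}\Big)+w_t(s)\mathbf 1 .
$$

Raising one input by $\Delta$ lowers each coordinate of the first term by at most $CD\Delta$. It raises $w_t(s)$ by exactly $CD\Delta$. The new rule is thus monotone, and $p_t-w_t\mathbf 1=m_t$ follows by induction. ∎

## Appendix D: Lower bound for average-reward MDPs (Theorem 2)

### D.1 Construction of a hard instance

Set

$$
d=\Big\lceil\frac{100\,\iota}{\log|\mathcal A|}\Big\rceil,\qquad L=\Big\lfloor\frac B{13d}\Big\rfloor\ge1,\qquad M=\Big\lfloor\frac L{12\varepsilon}\Big\rfloor\ge2L,\qquad\sigma=\frac M{\sqrt{32L}}.
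$$

Write $[\,\cdot\,]$ for clipping to $[-M,M]$. A *base state* is an integer triple $b=(h,v,y)$ with $0\le h<L$ and $|v|,|y|\le M$. Its reward is $\psi(v)=\frac12+\frac v{4M}\in[\frac14,\frac34]$. Define $b_0=(0,0,0)$, $b^+=(h,v,[y+1])$, and

$$
\Gamma(b;z)=\begin{cases}(h-1,\,v,\,[y+z]),&h\ge1,\\ (L-1,\,y,\,[z]),&h=0.\end{cases}
$$

Thus each episode runs an $L$-step walk, whose endpoint sets the reward for the next episode.

**The sparse MDP** consists of the base states and a zero-reward corridor $x_1,\dots,x_{12L+1}$, with $o=x_1$. The move of $b$ is $\Gamma(b;\cdot)$. Each corridor state moves to the next one, and the last moves to $b_0$.

**The dense MDP** has states $(p,b)$ with the reward of $b$, where $0\le p\le M$ counts tokens. It also has a zero-reward corridor $x_2',\dots,x'_{12L+1}$. Each corridor state has a move to the next one, and the last has a move to $(M,b_0)$. The remaining moves are:

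- *drift*, from $(p,b)$ to $(p,\Gamma(b;z-1))$;
- *spend*, from $(p,b)$ to $(p-1,\Gamma(b^+;z-1))$, available if $p\ge1$;
- *restart*, from any state to $x_2'$.

Since $Z$ has full support, both MDPs are communicating. So are their tree expansions.

### D.2 Analysis for the constructed MDPs

**Step 1: the imitation scheme.** For $1\le j\le M$, declare $s\succeq_jx_1$ for all $s$, and $x_i'\succeq_jx_i$ for $i\ge2$. Declare $(p,(h,v,y))\succeq_j(h,\bar v,\bar y)$ if $v\ge\bar v$ and one of the following holds:

$$
\text{(i) }\ y\ge\bar y\ \text{ and }\ p\ge j-1;\qquad\qquad\text{(ii) }\ y\ge\bar y-1\ \text{ and }\ p\ge j.
$$

The reward condition holds in every case. For $x_1$, the restart move verifies (5). For the other corridor states, the move along the corridor does, because $(M,b_0)\succeq_jb_0$ for all $j\le M$.

For a base state $\bar b=(h,\bar v,\bar y)$, use drift in case (i) and spend in case (ii). The chosen move has the form

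$$
f(z)=(p',\Gamma(\tilde b;z-1)),\qquad p'\ge j-1,\quad\tilde b\ge\bar b,
$$

where $\tilde b$ and $\bar b$ have the same first coordinate. Since $\Gamma$ is nondecreasing in $v$ and $y$, we get $f(z+1)\succeq_j\Gamma(\bar b;z)$ by (i). Lowering $z$ by one changes only the last coordinate, and by at most one. Hence $f(z)\succeq_{j-1}\Gamma(\bar b;z)$ by (ii). This verifies (5).

**Step 2: optimal average rewards and spans.** For $e\in\{0,1\}$, consider the walk $y\mapsto[y+Z-e]$. Let $\chi_e(h,y)$ be the expectation of $\psi$ after $h$ steps from $y$. Define $\rho_e=\chi_e(L,0)\in[\frac14,\frac34]$ and

$$
\varphi_e(h,v,y)=(h+1)(\psi(v)-\rho_e)+L(\chi_e(h,y)-\rho_e).
$$

Substituting the definition of $\Gamma$ shows that

$$
\rho_e+\varphi_e(b)=\psi(v)+\mathbb E\,\varphi_e(\Gamma(b;Z-e)). \tag{13}
$$

Moreover, $|\varphi_e|\le L$. Since clipping is 1-Lipschitz, we also have $\varphi_e(b^+)\le\varphi_e(b)+\frac L{4M}$.

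In the sparse MDP, take $\varphi(b)=\varphi_0(b)$. In the dense MDP, take $\varphi(p,b)=\varphi_1(b)+\frac{pL}{4M}$. Extend $\varphi$ backward along each corridor, subtracting $\rho_0$ or $\rho_1$, respectively, at each step.

The corridors have at least $12L$ states, so $\varphi$ is minimized at $x_1$ and $x_2'$, respectively. Falling back or restarting is therefore never better than another move. By (13) and the bound on $\varphi_1(b^+)$, spending is never better than drifting.

Hence (8) holds with $\rho^\star=\rho_0$ in the sparse MDP and $\rho^\star=\rho_1$ in the dense MDP. In both,

$$
\mathrm{sp}(\varphi)\le\tfrac94L+\tfrac34(12L+1)\le12L.
$$

After tree expansion, (8) holds with the same $\rho^\star$ and the solution

$$
(s,w)\mapsto(d-|w|)(r(s)-\rho^\star)+d\max_{a\text{ extending }w}P_{s,a}\varphi .
$$

This function equals $d\varphi(s)$ at the root. Its span is at most $d(12L+1)\le B$.

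Finally, pad each MDP to $|\mathcal S|$ states with unreachable duplicates of an existing state. These are transient under every policy, so both MDPs belong to $\mathfrak M_B$.

**Step 3: the gap.** Drive the two $L$-step walks from 0 with the same noise. The walk with $e=0$ never ends below the other. It ends exactly $L$ higher if $\max_h|S_h|\le M/2$, since neither walk is then clipped. By Kolmogorov's inequality, this event has probability at least $1-2L\sigma^2/(M/2)^2=3/4$. Hence

$$
\rho_0-\rho_1\ge\frac34\cdot\frac L{4M}\ge\frac94\varepsilon .
$$

**Step 4: putting everything together.** We have $|\mathcal X|\le e^{3\iota}$, $|\mathcal X'|\le e^{4\iota}$ and $4D(T+1)\le e^{3\iota}$. Thus $(4G)^8\le e^{80\iota}\le N\le e^{101\iota}$, and each expansion has at most $e^{105\iota}$ states.

Since $M\ge L/(24\varepsilon)$ and $L\ge B/(26d)$, a small enough $c_0$ gives

$$
Mn\ge\frac{M^3d\log|\mathcal A|}{64L}\ge\frac{B^2\log|\mathcal A|}{64\cdot24^3\cdot26^2\,d\,\varepsilon^3}>T.
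$$

As $(M,b_0)\succeq_Mb_0$, Lemma 2 gives $\widehat V(M,b_0)\ge\widehat V(b_0)$ with probability at least $1/2$. On this event, Step 3 shows that one of the two estimates has error greater than $\varepsilon$. One of the two MDPs therefore has failure probability at least $1/4$. Averaging yields a fixed assignment with the same property. ∎

## Appendix E: Upper bound for average-reward MDPs (Theorem 3)

The proof uses the total-variance idea of Azar et al. (2013). Let $U_k=V_k-k\rho^\star$ and $\xi_k(s,a)=(\widehat P^{(k)}_{s,a}-P_{s,a})U_{k-1}$. Then

$$
U_k(s)=\max_a\{r(s,a)-\rho^\star+P_{s,a}U_{k-1}+\xi_k(s,a)\}. \tag{14}
$$

By Bernstein's inequality and a union bound, with probability at least $1-\delta$,

$$
|\xi_k(s,a)|\le\sqrt{\frac{2\lambda\mathsf{Var}_{s,a}(U_{k-1})}{n_0}}+\frac{\lambda\,\mathrm{sp}(U_{k-1})}{n_0}\qquad\text{for all }k\le K,\ s,\ a. \tag{15}
$$

Fix samples satisfying (15). We prove by induction that $\|U_k\|_\infty\le2B$, starting from $U_0=0$. Assume the bound for all indices below $k$.

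**Step 1: the accumulated error.** Run any nonstationary policy for $k$ steps under the true kernel. Index its trajectory backward as $x_k,a_k,x_{k-1},\dots,x_0$. Define

$$
\mathcal E=\mathbb E\sum_{j=1}^k|\xi_j(x_j,a_j)|,\qquad\mathcal V=\mathbb E\sum_{j=1}^k\mathsf{Var}_{x_j,a_j}(U_{j-1}).
$$

For $j<k$, put $W_j=2B-U_j\in[0,4B]$. For $1\le j<k$, equation (14) gives $P_{s,a}W_{j-1}\ge W_j(s)-1-|\xi_j(s,a)|$ for every action. The inequality $x^2\ge w^2+2w(x-w)$ then yields

$$
\mathsf{Var}_{s,a}(U_{j-1})\le P_{s,a}W_{j-1}^2-W_j(s)^2+8B(1+|\xi_j(s,a)|).
$$

For $j=k$, bound the variance by $P_{s,a}W_{k-1}^2$. The sum telescopes, and since $K\ge2B$,

$$
\mathcal V\le4B^2+8B(K+\mathcal E)\le10BK+8B\mathcal E.
$$

Now apply $\sqrt{2\lambda v/n_0}\le\frac v{40K}+\frac{20K\lambda}{n_0}$ in (15). This gives

$$
\mathcal E\le\frac{\mathcal V}{40K}+\frac{22K^2\lambda}{n_0}\le\frac B4+\frac{\mathcal E}{10}+\frac B2 .
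$$

Hence $\mathcal E\le B$ for every policy and starting state.

**Step 2: closing the induction.** Normalize the solution of (8) so that $0\le\varphi\le B$.

For actions attaining the maximum in (14), we have $U_j-\varphi\le P(U_{j-1}-\varphi)+\xi_j$. Unrolling this inequality and using Step 1 gives $U_k\le\varphi+B\le2B$.

For actions attaining the maximum in (8), the reverse inequality holds. It gives $U_k\ge\varphi-2B\ge-2B$.

This completes the induction. Therefore $\|V_K/K-\rho^\star\|_\infty\le2B/K\le\varepsilon$. ∎
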